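# On the step size of the natural map for nonconvex variational conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the parametric variational condition

$$0\in f(\mu,x)+N_{K(\lambda)}(x)$$

in $R^n$ near a solution at which $f\ne0$. Its natural map is defined only for those step sizes at which $(I+N_{K(\lambda)})^{-1}$ has a single-valued continuous localization. We describe these step sizes in three cases: the sets are semialgebraic; they are Clarke regular and strictly regular; or they are arbitrary closed sets and the localization is Lipschitz for one step size. Prox-regularity is not assumed. We prove that the step sizes form at most $n$ open intervals, labelled by a Morse index $m$, and that this bound is attained. Every such localization is a Lipschitz gradient, with a sharp bound given by the endpoints of its interval. At an isolated solution, the degree of the natural map depends on the step size only through the factor $(-1)^m$.

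**Keywords** Variational conditions · Natural map · Step size · Degree theory · Morse index · Solution stability

## 1 Introduction

Degree theory can be applied to a variational condition once the condition is written as an equation. This involves a step size. For convex sets the choice is harmless, but for nonconvex sets the equation may exist for some step sizes and not for others.

Let $M$ and $\Lambda$ be topological spaces, let $f:M\times R^n\to R^n$ be continuous, and let $K:\Lambda\to2^{R^n}$ have closed values. We denote by $S(\mu,\lambda)$ the solution set of

$$0\in f(\mu,x)+N_{K(\lambda)}(x).\tag{1}$$

Here $N_K(x)$ is the cone of regular normals,

$$N_K(x)=\{v:\langle v,y-x\rangle\le o(|y-x|)\ \text{ for } y\in K\},$$

which is empty for $x\notin K$. For Clarke regular sets it coincides with the limiting and Clarke normal cones. Throughout the paper we fix $x_0\in S(\mu_0,\lambda_0)$ and put

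$$v_0=-f(\mu_0,x_0),\qquad z_\rho=x_0+\rho v_0 .$$

We assume that $v_0\neq0$, since otherwise the following notion does not depend on $\rho$.

**Definition 1.1** A step size $\rho>0$ is *admissible* if there are open neighborhoods $\Lambda_0,Z_0,X_0$ of $\lambda_0,z_\rho,x_0$ such that $X_0\cap(I+N_{K(\lambda)})^{-1}(z)$ is a single point $\pi_\rho(\lambda,z)$ depending continuously on $(\lambda,z)\in\Lambda_0\times Z_0$. The set of admissible step sizes is denoted by $\mathcal A$.

One may always shrink $X_0$, provided $\Lambda_0$ and $Z_0$ are shrunk accordingly. For $\rho\in\mathcal A$, the solutions of (1) near the reference point are the zeros of the *natural map*

$$F_\rho(\mu,\lambda,x)=x-\pi_\rho(\lambda,x-\rho f(\mu,x)).$$

We recall some facts from degree theory. If $\bar x$ is an isolated zero of a continuous map $G$, then $\operatorname{ind}(G,\bar x)$ denotes the degree of $G$ at $0$ on a small ball about $\bar x$.

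Let $\Psi$ be an upper semicontinuous multifunction with nonempty compact convex values and an isolated zero $\bar x$. Near $\bar x$ there is a locally Lipschitz field $w$ with $w(\bar x)=0$ and $\langle w(x),p\rangle>0$ for $x\ne\bar x$, $p\in\Psi(x)$. We put $\operatorname{ind}(\Psi,\bar x)=\operatorname{ind}(w,\bar x)$, which does not depend on $w$.

**Theorem 1.1** (see [9,14]) *The index has the following properties.*

(a) *It is invariant under homotopies that keep the zero uniformly isolated.*

(b) *The index of a composition of continuous maps is the product of their indices.*

(c) *It is the sign of the Jacobian when the derivative at the zero exists and is invertible. If $G$ is continuous and injective on a ball, then $\operatorname{ind}(G-G(x),x)=\pm1$, with the same sign for all $x$.*

(d) *If $\xi,\pi$ are continuous and $\bar x$ is an isolated fixed point of $\pi\circ\xi$, then $\operatorname{ind}(I-\pi\circ\xi,\bar x)=\operatorname{ind}(I-\xi\circ\pi,\xi(\bar x))$.*

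(e) *If $\bar x$ is asymptotically stable for $\dot x=-w(x)$, then $\operatorname{ind}(w,\bar x)=1$.*

Robinson [19] proved a stability theorem for (1) by means of the normal map. Kien and Wong [12] gave the following version for the natural map.

**Theorem 1.2** ([12], Theorem 2.1) *Let the sets $K(\lambda)$ be Clarke regular and let $1\in\mathcal A$. Suppose that $x_0$ is an isolated zero of $F_1(\mu_0,\lambda_0,\cdot)$ of nonzero index. Then, for some neighborhood $\Omega$ of $x_0$, the map $S(\cdot)\cap\Omega$ has nonempty values near $(\mu_0,\lambda_0)$ and is lower semicontinuous at that point.*

A second theorem in [12] localizes the resolvent at $x_0$ instead of $z_1$, and asks for a nonzero degree at all small step sizes. Comparing the two theorems leads to our question. *Which step sizes are admissible, and how does the degree depend on the one chosen?*

We review what is known. For a fixed convex set every step size is admissible and the degree does not depend on it (see [7]). For a set which is prox-regular at $x_0$ for $v_0$, all small step sizes are admissible, by Poliquin and Rockafellar [17]. In that range $\pi_\rho$ is a local metric projection. Its Lipschitz continuity and monotonicity are well understood from Federer [8], Poliquin, Rockafellar and Thibault [18], and Rockafellar [20].

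For larger steps, $\pi_\rho(\lambda,z)$ may be a saddle point of the distance from $z$. If $K$ is a smooth submanifold, the inadmissible steps correspond to focal points, and the Morse index counts them [15, §6]. Kojima [13] developed an index for strongly stable stationary points of programs with $C^2$ data. Both theories use second derivatives at the reference point.

Two recent papers do without such derivatives. Ouyang and Milzarek [16] use the degree to decide when a metrically regular subdifferential of a definable prox-regular function is strongly regular. Guerra and Tione [10] use critical groups to prove that the Hessian of a quasiregular gradient map has constant index. We borrow their idea of reading the Hessian index from critical groups.

In this paper we answer the question under hypothesis (H) of Section 2. It covers all semialgebraic sets and all $C^1$ constraint systems satisfying Robinson's constraint qualification. It also covers arbitrary closed sets once one localization is known to be Lipschitz. The main result is Theorem 2.2, which says that $\mathcal A$ consists of at most $n$ intervals. As far as we know, this is new even for a fixed set with $C^{1,1}$ boundary. Theorem 2.3 gives the degree on each interval. Theorem 2.4 extends a Hölder estimate of Yen [22], used in [12] for convex sets, to uniformly strictly regular families of Clarke regular sets. We end with examples.

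## 2 Main results

We write $\partial g$ for the Clarke subdifferential [3] and put $|\partial g|(x)=\operatorname{dist}(0,\partial g(x))$. The distance function of $K$ is $d_K$, and $B(y,r)$ is an open ball. The number of negative eigenvalues of a symmetric matrix $P$ is $n_-(P)$.

Following [6], a closed set $K$ is *strictly regular* at $\bar x\in K$ if there are a neighborhood $U$ of $\bar x$ and $\kappa\in(0,1]$ such that

$$|\partial d_K|\ge\kappa\quad\text{on } U\setminus K.\tag{2}$$

For $x\notin K$, the set $\partial d_K(x)$ is the convex hull of the vectors $(x-y)/d_K(x)$, where $y$ runs over the nearest points. Hence epi-Lipschitz sets are strictly regular. So is every set for which

$$\langle v,y'-y\rangle\le\tfrac14|v||y'-y|\quad\text{for } y,y'\in K \text{ near }\bar x,\ v\in N_K(y),$$

because two nearest points are then at most $d_K(x)/2$ apart. This includes prox-regular sets. It also includes the sets $\{x:G(x)\in D\}$ with $G\in C^1$ and $D$ closed convex, under Robinson's constraint qualification.

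Our hypothesis is as follows.

**(H)** At least one of the following conditions holds.

(H1) For some $\rho\in\mathcal A$, each map $\pi_\rho(\lambda,\cdot)$, $\lambda\in\Lambda_0$, is locally Lipschitz on $Z_0$.

(H2) There is a neighborhood $X$ of $x_0$ such that each $K(\lambda)$, for $\lambda$ near $\lambda_0$, is either semialgebraic, or Clarke regular and strictly regular at every point of $K(\lambda)\cap X$.

The constants in (H) may depend on $\lambda$, and $K$ is not required to be continuous.

**Theorem 2.1** *Assume* (H) *and let $\rho\in\mathcal A$. Then $\Lambda_0$ and $Z_0$ can be chosen so that $\pi_\rho(\lambda,\cdot)$ is the gradient of*

$$\phi_\rho(\lambda,z)=\langle z,\pi_\rho(\lambda,z)\rangle-\tfrac12|\pi_\rho(\lambda,z)|^2\tag{3}$$

*and is Lipschitz on $Z_0$, with a constant independent of $\lambda\in\Lambda_0$.*

Thus $D_z\pi_\rho(\lambda,z)$ exists for almost all $z$, and it is symmetric wherever it exists. We define the *Morse index* $m(\rho)$ as the largest value which $n_-(D_z\pi_\rho(\lambda_0,z))$ takes in every neighborhood of $z_\rho$. We let $L(\rho)$ be the infimum of the Lipschitz constants in Theorem 2.1 over all choices of neighborhoods.

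**Theorem 2.2** *Under* (H) *the following assertions hold.*

(a) *The set $\mathcal A$ is open. The function $m:\mathcal A\to\{0,\dots,n-1\}$ is nondecreasing, and its nonempty level sets are exactly the connected components of $\mathcal A$. In particular, $\mathcal A$ is a union of at most $n$ open intervals.*

(b) *If $(a,b)$ is the component containing $\rho$, then*

$$\max\{1,L(\rho)\}=\max\Big\{\frac a{\rho-a},\ \frac b{b-\rho}\Big\},$$

*where the last fraction means $1$ if $b=\infty$.*

(c) *We have $m(\rho)=0$ if and only if $x_0$ is a local minimizer of $|\cdot-z_\rho|$ on $K(\lambda_0)$. In this case $\pi_\rho(\lambda_0,\cdot)$ is, near $z_\rho$, the metric projection onto $K(\lambda_0)\cap\overline B(x_0,r)$ for small $r$.*

Before the proofs we make two comparisons. A nonsmooth set may have infinitely many different focal distances near $x_0$, so (a) does not follow by counting the eigenvalues of one matrix. Its content is that two admissible steps of equal index have no inadmissible step between them. For $a=0$, the bound in (b) is Federer's constant for sets of positive reach [8].

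We need four lemmas. The first reduces a change of step size to a question of injectivity. For $\rho\in\mathcal A$ and $\sigma>0$ put

$$T_\sigma(\lambda,z)=\theta z+(1-\theta)\pi_\rho(\lambda,z),\qquad\theta=\sigma/\rho .$$

**Lemma 2.1** *The step $\sigma$ is admissible if and only if the maps $T_\sigma(\lambda,\cdot)$, for $\lambda$ near $\lambda_0$, are injective on a common ball $Z_1$ about $z_\rho$. In this case their images contain a common ball about $z_\sigma$. Moreover, for $(\lambda,z)$ near $(\lambda_0,z_\rho)$ and $y=T_\sigma(\lambda,z)$,*

$$\pi_\sigma(\lambda,y)=\pi_\rho(\lambda,z),\qquad z=\theta^{-1}y+(1-\theta^{-1})\pi_\sigma(\lambda,y).\tag{4}$$

*Proof* Let $x=\pi_\rho(\lambda,z)$. Then $y-x=\theta(z-x)$ is normal to $K(\lambda)$ at $x$. If $\sigma$ is admissible, this gives (4), and (4) gives injectivity.

Conversely, assume injectivity. By Theorem 1.1(c), a zero of $T_\sigma(\lambda,\cdot)-y$ has index $\pm1$, so it persists under small changes of $(\lambda,y)$. Hence the unique zero $z(\lambda,y)\in Z_1$ exists and is continuous near $(\lambda_0,z_\sigma)$. The continuous map $\pi_\rho(\lambda,z(\lambda,y))$ takes its values in $(I+N_{K(\lambda)})^{-1}(y)$.

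Let $x$ be any point of this set, with $(x,y)$ near $(x_0,z_\sigma)$. Then $z=x+(y-x)/\theta$ lies in $Z_1$ and $x=\pi_\rho(\lambda,z)$. Hence $z=z(\lambda,y)$, and so $\sigma$ is admissible. □

The other three lemmas are tools from Morse theory. They adapt the theory of critical groups [2,5,10] and the interleaving argument of persistent homology [4]. We include proofs of the forms we need. Homology is singular with integer coefficients, and $\operatorname{lip}h(x)$ is the Lipschitz modulus of $h$ at $x$.

**Lemma 2.2** *Let $g$ and $h_0\le h_1$ be locally Lipschitz on an open set $U$. Suppose that the closure $Q$ of $\{h_0\le g<h_1\}$ is a compact subset of $U$, and that $\ell:=\max\{\operatorname{lip}h_0,\operatorname{lip}h_1\}<|\partial g|$ on $Q$. Then the inclusion $\{g<h_0\}\subset\{g<h_1\}$ is a homotopy equivalence.*

*Proof* By separation, upper semicontinuity and a partition of unity, there is a smooth compactly supported field $w$ such that, near $Q$,

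$$\langle p,w(x)\rangle+\ell(x)|w(x)|<-1\quad\text{for all }p\in\partial g(x).$$

Put $\eta=h_1-h_0$ and consider the flow of $\eta w$. It fixes $\{\eta=0\}$ and preserves $\{\eta>0\}$. On the latter set, $\tau=(g-h_0)/\eta$ satisfies

$$\eta\dot\tau=\dot g-(1-\tau)\dot h_0-\tau\dot h_1$$

at almost all times. Hence $\dot\tau<-1$ almost everywhere near any time at which $0\le\tau<1$. So both sublevel sets are forward invariant, and the time-one map sends the larger into the smaller. □

Let $\bar x$ be the only critical point of $g$ in $U$, that is, the only zero of $\partial g$, and let $c=g(\bar x)$. A locally Lipschitz function $h$ is *flat* if it is constant near $\bar x$ and $\operatorname{lip}h<|\partial g|$ on $U\setminus\{\bar x\}$. A *frame* is a pair $(h,k)$ of flat functions such that $\{h\le g\le k\}$ is compact. It is *enclosing* if $h(\bar x)<c<k(\bar x)$. Put

$$H(h,k)=H_*(\{g<\max(h,k)\},\{g<h\})\cong H_*(\{g<k\},\{g<\min(h,k)\}),$$

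where the isomorphism is excision. Lemma 2.2 gives two facts.

(F1) If $(h,k)$ and $(h',k')$ are enclosing frames with $h\le h'$ and $k\le k'$, then inclusion induces an isomorphism $H(h,k)\to H(h',k')$. To see this, raise $h$ using the second expression, and then raise $k$ using the first.

(F2) If $c<h(\bar x)$ or $c\ge k(\bar x)$, then $H(h,k)=0$. The case $c=k(\bar x)$ follows by taking the direct limit over the frames $(h,k-\varepsilon)$.

Frames are easy to construct. Suppose that $\bar x\in B(y,r)$, that $B(y,2r)\subset U$, and that $|\partial g|(x)>\gamma>0$ for all $x\in U$ with $r\le|x-y|\le2r$. Put

$$q(x)=\gamma\min\{r,\operatorname{dist}(x,B(y,r))\}.\tag{5}$$

Then $(a+q,b-q)$ is a frame whenever $b-a<2\gamma r$.

Any two enclosing frames are linked by (F1) to $(\max(h,h'),\min(k,k'))$. They therefore give the same groups, the *critical groups* $C_*(g)=C_*(g,\bar x)$. By excision, these do not change when $U$ is shrunk.

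**Lemma 2.3** (a) *Let $g,g'$ be locally Lipschitz on $B(y,2r)$, each with exactly one critical point, and let $|\partial g|,|\partial g'|>\gamma$ outside $B(y,r)$. If $\delta:=\sup|g-g'|<\gamma r/2$, then $C_*(g)\cong C_*(g')$. If these groups are not all zero, the two critical values differ by at most $\delta$.*

(b) *If an isolated critical point is a strict local minimizer, then $C_0=\mathbb Z$ and $C_i=0$ for $i\neq0$.*

(c) *Let $e$ be a $C^1$ function whose gradient vanishes at a point and has an invertible derivative $P$ there. Then $C_i(g(x)+e(y))\cong C_{i-n_-(P)}(g)$. In particular, $C_i(e)\ne0$ exactly for $i=n_-(P)$.*

We use (a) mostly in the following form, which we call *homotopy invariance*. Suppose that $g_t(x)$ is jointly continuous, that $(t,x)\mapsto\partial g_t(x)$ has closed graph, and that $g_t$ has exactly one critical point in $U$, depending continuously on $t$. Then $C_*(g_t)$ is locally constant in $t$. Indeed, a positive lower bound for $|\partial g_t|$ on a compact annulus persists for nearby $t$.

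*Proof* (a) By symmetry we may assume $C_*(g)\neq0$. Let $c,c'$ be the critical values, and write $H_g[a,b]$ for the groups of the frame $(a+q,b-q)$. Inclusions give maps

$$H_g[a,b]\to H_{g'}[a+\delta,b+\delta]\to H_g[a+2\delta,b+2\delta]\to H_{g'}[a+3\delta,b+3\delta].$$

Take $a=c-2\delta-\varepsilon$ and $b=c+\varepsilon$ with $\varepsilon>0$ small. By (F1) the first two maps compose to an isomorphism, so the second group is nonzero. By (F2), $|c'-c|\le\delta+\varepsilon$, and hence $|c'-c|\le\delta$.

Now take $a=c-4\delta-\varepsilon$ and the same $b$. Both compositions of two consecutive maps are isomorphisms. Hence so is the middle map.

(b) On a small ball use constant frames $h<c<k$. Then $C_*(g)=H_*(\{g<k\})$. For $k'>c$ close to $c$, the inclusion $\{g<k'\}\subset\{g<k\}$ factors through a ball. It induces an isomorphism by (F1), which proves the claim.

(c) The linear homotopy from $e$ to its quadratic Taylor polynomial keeps the critical point uniformly isolated. So it suffices to add one square $\pm y^2$, $y\in R$; a positive coefficient makes no difference. An enclosing frame $(h,k)$ for $g$ built from (5) is also one for $g\pm y^2$. Put $A=\{g<h\}$ and $A'=\{g<\max(h,k)\}$.

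For the sign $+$, contracting $y$ to $0$ retracts the new pair onto $(A',A)$.

For the sign $-$, let $R^*=R\setminus\{0\}$. The dilations $y\mapsto ty$, $t\ge1$, preserve both sets in the inclusion

$$\{g-y^2<h\}\subset(A\times R)\cup(U\times R^*),$$

and push each compact subset of the larger into the smaller. So this inclusion is a homology isomorphism, and the same holds for $A'$. By excision the new groups are $H_i((A',A)\times(R,R^*))\cong H_{i-1}(A',A)$. □

The Mayer–Vietoris argument in the next proof follows the reduction to linear test functions in microlocal sheaf theory [11, §5.1].

**Lemma 2.4** *Let $U,V\subset R^n$ be open, with $V$ connected, and let $\psi$ be locally Lipschitz on $U$. Suppose that $(\partial\psi)^{-1}(v)=\{s(v)\}$ for $v\in V$, where $s$ is continuous, and that some $v\in V$ is a regular subgradient of $\psi$ at $s(v)$. Then the critical groups of $g_v=\psi-\langle v,\cdot\rangle$ are independent of $v$ and not all zero. Moreover, $s$ is the gradient of $\psi^*(v):=\langle v,s(v)\rangle-\psi(s(v))$.*

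*Proof* Independence follows from homotopy invariance. Suppose that the groups vanish. Normalize so that $s(0)=0$, $\psi(0)=0$, and $0$ is a regular subgradient at $0$. Replace $U$ by a small ball $B(0,2r)$, choose $\gamma$ with $|\partial\psi|>2\gamma$ outside $B(0,r)$, and take $q$ from (5). For $\varepsilon=\gamma r/2$ and $0<b<\varepsilon$ put

$$Q=\{\psi<q-\varepsilon\},\qquad A_v=Q\cup\{g_v<b-q\}.$$

Choose a Lipschitz function $0\le\chi\le1$ which vanishes near $0$ and equals $1$ outside a small ball on which $\psi>-\varepsilon/2$. Put $h_v=q-\varepsilon-\chi\langle v,\cdot\rangle$. For $v$ in a small ball $V'$ about $0$, independent of $b$, the pair $(h_v,b-q)$ is a frame for $g_v$, and

$$\{g_v<h_v\}=Q,\qquad h_v(s(v))<g_v(s(v)).$$

This frame is either enclosing or covered by (F2). Hence $H_*(A_v,Q)=0$.

We claim that $H_*(A_{v_1}\cap\dots\cap A_{v_N},Q)=0$ for all $v_1,\dots,v_N\in V'$, and argue by induction on $N$. For $t\in[0,1]$ let

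$$E_t=A_{(1-t)v_1+tv_2}\cap A_{v_3}\cap\dots\cap A_{v_N}.$$

Then $H_*(E_t,Q)=0$ by the induction hypothesis. Since $g_v$ is affine in $v$, we have $E_{t'}\cap E_{t''}\subset E_t\subset E_{t'}\cup E_{t''}$ for $t'\le t\le t''$. The Mayer–Vietoris sequence gives

$$H_*(E_{t'}\cap E_{t''},Q)\cong H_*(E_{t'}\cap E_t,Q)\oplus H_*(E_t\cap E_{t''},Q).$$

By bisection, a nonzero class of $(E_0\cap E_1,Q)$ would stay nonzero in $(E_{t'_i}\cap E_{t''_i},Q)$ along nested intervals $[t'_i,t''_i]$ shrinking to some $t$. These open sets increase to $E_t$, so the class would be nonzero in $H_*(E_t,Q)$. This proves the claim.

Apply the claim to the vectors $\pm\eta e_1,\dots,\pm\eta e_n$, with $\eta>0$ small. The intersection is

$$Q\cup\{\psi+\eta|x|_\infty<b-q\}.$$

Since $0$ is a regular subgradient, $\psi+\eta|x|_\infty>0$ on the boundary of some small closed ball about $0$ disjoint from $Q$. For small $b$, the intersection contains $0$ and misses this boundary. Its relative $H_0$ is then nonzero, a contradiction.

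Finally, fix $\bar v\in V$ and a small $r>0$. Apply Lemma 2.3(a) on $B(s(\bar v),2r)$ to the functions $\psi-\langle v,\cdot-s(\bar v)\rangle$. For $v$ near $\bar v$ it gives

$$|\psi^*(v)-\psi^*(\bar v)-\langle v-\bar v,s(\bar v)\rangle|\le2r|v-\bar v|.$$

As $r$ is arbitrary, $\nabla\psi^*(\bar v)=s(\bar v)$. □

*Proof of Theorem 2.1* We take $X_0$ and $Z_0$ to be disjoint balls, with $X_0\subset X$ under (H2). Fix $\lambda$ and write $K,\pi,\phi$ for the corresponding set and maps. We first prove that $\nabla\phi=\pi$.

*Case 1: $\pi$ is locally Lipschitz, or $K$ is semialgebraic.* In the second situation $\pi$ is continuous and semialgebraic. In both, $x(t)=\pi(z(t))$ is absolutely continuous along each segment $z(t)$ in $Z_0$. Wherever $\dot x$ exists, both $\dot x$ and $-\dot x$ are tangent to $K$, so $\langle z-x,\dot x\rangle=0$. Hence $\frac d{dt}\phi(z(t))=\langle\dot z,x\rangle$ almost everywhere. Since $\pi$ is continuous, integration gives $\nabla\phi=\pi$.

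*Case 2: $K$ is Clarke regular and strictly regular.* Given $\bar z\in Z_0$, choose a ball $U\subset X_0$ about $\pi(\bar z)$ on which (2) holds, and a ball $V\subset Z_0$ about $\bar z$ with $\pi(V)\subset U$. Put

$$\psi=\tfrac12|\cdot|^2+\beta d_K,\qquad\text{where }\ \beta\kappa>\sup\{|x-z|:x\in U,\ z\in V\}.\tag{6}$$

Let $z\in V$, $x\in U$ and $z\in\partial\psi(x)$. By (2), $x\in K$. By Clarke regularity, $z-x\in N_K(x)$, so $x=\pi(z)$. Conversely, regular normals of norm at most one are regular subgradients of $d_K$ [21, Example 8.53]. Hence $z$ is a regular subgradient of $\psi$ at $\pi(z)$. Lemma 2.4 therefore applies with $s=\pi$ and $\psi^*=\phi$.

*Case 3: (H1) holds at $\rho$, and $\sigma\ne\rho$ is another admissible step.* By Case 1 and Lemma 2.1, $T_\sigma$ is the injective gradient of $\psi=\frac\theta2|\cdot|^2+(1-\theta)\phi_\rho$ on $Z_1$. For $x=\pi_\rho(z)$ and $y=T_\sigma(z)$, expansion gives

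$$\psi^*(y)=\frac\theta2|z|^2+\frac{1-\theta}2|x|^2=\frac{|y|^2}{2\theta}+(1-\theta^{-1})\phi_\sigma(y).$$

Lemma 2.4 gives $\nabla\psi^*(y)=z$. Comparing with (4), we get $\nabla\phi_\sigma=\pi_\sigma$ on a ball independent of $\lambda$.

It remains to find a uniform Lipschitz constant at any admissible step $\rho$. We use the classical argument for the eikonal equation (see [1]). Let $Z_0=B(z_\rho,2r)$ be disjoint from the ball $X_0$, and put $u(z)=|z-\pi(z)|>0$. Since $u^2/2=|z|^2/2-\phi$, the gradient of $u$ is the unit vector $\nu=(z-\pi(z))/u$. Thus $u$ is $1$-Lipschitz on $Z_0$.

For $z\in B(z_\rho,r)$, the segment $z+[-r,r]\nu(z)$ lies in $Z_0$, and hence on the open ray from $\pi(z)$ through $z$. Normal cones are cones, so $\pi$ is constant on this segment and $u(z\pm r\nu(z))=u(z)\pm r$. Therefore, for $y\in Z_0$,

$$u(z)+r-|y-z-r\nu(z)|\le u(y)\le u(z)-r+|y-z+r\nu(z)|.$$

It follows that

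$$|u(y)-u(z)-\langle\nu(z),y-z\rangle|\le|y-z|^2/(2r).$$

So both functions $|\cdot|^2/(2r)\pm u$ are convex on $B(z_\rho,r)$, and $\nu$ is $1/r$-Lipschitz there. Hence $\pi=I-u\nu$ has Lipschitz constant at most $2+r^{-1}\sup u$. This is bounded independently of $\lambda$. □

*Proof of Theorem 2.2* (a) Let $\rho\in\mathcal A$. If $|1-\theta|L(\rho)<\theta$, the maps $T_\sigma(\lambda,\cdot)$ are strongly monotone on a common ball. By Lemma 2.1,

$$|\sigma-\rho|\,L(\rho)<\sigma\quad\Longrightarrow\quad\sigma\in\mathcal A.\tag{7}$$

Thus $\mathcal A$ is open. Since $\pi_\rho$ is constant along normal rays, its derivative is singular. Hence $m(\rho)\le n-1$.

Let $\sigma\neq\rho$ be admissible. By Theorem 2.1 and (4), the maps $T_\sigma(\lambda,\cdot)$ are bi-Lipschitz on a common ball $Z_1$. They are the gradients of $\psi_\lambda=\frac\theta2|\cdot|^2+(1-\theta)\phi_\rho(\lambda,\cdot)$. For $z\in Z_1$, the function

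$$\psi_\lambda-\langle T_\sigma(\lambda,z),\cdot\rangle$$

has $z$ as its only critical point in $Z_1$. Its critical groups are locally constant in $(\lambda,z)$. Since $Z_1$ is connected, they are the same for all $z\in Z_1$ and all $\lambda$ near $\lambda_0$. Wherever $D_zT_\sigma$ exists it is invertible. By Lemma 2.3(c), the number

$$j(\rho,\sigma):=n_-(D_zT_\sigma(\lambda,z))$$

is therefore the same at all these points.

Suppose that $\sigma>\rho$. By (4), $T_\sigma$ maps the points of differentiability of $\pi_\rho$ onto those of $\pi_\sigma$, and $D\pi_\sigma=D\pi_\rho\,(DT_\sigma)^{-1}$. An eigenvalue $p$ of $D\pi_\rho$ corresponds to the eigenvalue $t=\theta+(1-\theta)p$ of $DT_\sigma$ and to the eigenvalue $p/t$ of $D\pi_\sigma$. As $\theta>1$, the inequality $p\le0$ implies $t>0$. So $p/t<0$ exactly when $p<0$ or $t<0$, and these cases exclude each other. Consequently

$$m(\sigma)=m(\rho)+j(\rho,\sigma)\qquad(\sigma>\rho).\tag{8}$$

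Exchanging $\rho$ and $\sigma$ replaces $T_\sigma$ by its inverse, so $j(\sigma,\rho)=j(\rho,\sigma)$. Thus $m$ is nondecreasing. It is also locally constant, because $DT_\sigma$ is positive definite for $\sigma$ near $\rho$.

Now let $m(\sigma)=m(\rho)$. Then $j(\rho,\sigma)=0$, so $T_\sigma(\lambda,\cdot)$ is monotone on $Z_1$ for every $\lambda$ near $\lambda_0$. If $\tau=(1-\alpha)\rho+\alpha\sigma$ with $0<\alpha<1$, then

$$T_\tau=(1-\alpha)I+\alpha T_\sigma$$

is strongly monotone on $Z_1$. Hence $\tau\in\mathcal A$. The level sets of $m$ are thus disjoint open intervals covering $\mathcal A$, which proves (a).

(b) For $\sigma\in(a,b)$ we have $j(\rho,\sigma)=0$. So every eigenvalue $p$ of $D_z\pi_\rho$ near $(\lambda_0,z_\rho)$ satisfies $\sigma+(\rho-\sigma)p>0$. Taking $a<\sigma_1<\rho<\sigma_2<b$, we obtain on a suitable neighborhood

$$-\frac{\sigma_1}{\rho-\sigma_1}<p<\frac{\sigma_2}{\sigma_2-\rho}.$$

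The derivative is symmetric, so these inequalities bound its norm. Letting $\sigma_1\to a$ and $\sigma_2\to b$ gives the inequality $\le$ in (b).

A positive finite endpoint of $(a,b)$ is not admissible. So (7) gives $L(\rho)\ge a/(\rho-a)$, and also $L(\rho)\ge b/(b-\rho)$ if $b<\infty$. This is the reverse inequality.

(c) This part is close to the results of [20]; we give a direct proof. Put $K=K(\lambda_0)$, $\pi=\pi_\rho(\lambda_0,\cdot)$ and $g=\frac12|\cdot-z_\rho|^2$.

If $x_0$ is a local minimizer of $g$ on $K$, it is strict, since every nearby local minimizer equals $\pi(z_\rho)$. For small $r$ and $z$ near $z_\rho$, the points of $K\cap\overline B(x_0,r)$ nearest to $z$ then lie in the open ball. So they equal $\pi(z)$. Projections are monotone, and hence $m(\rho)=0$.

Conversely, let $m(\rho)=0$. Then $\pi$ is monotone on some ball $B(z_\rho,3\eta)$. Since $v_0\in N_K(x_0)$, there is a ball $\overline B(x_0,r)\subset X_0$ such that $g\ge g(x_0)-\eta|\cdot-x_0|$ on $K\cap\overline B(x_0,r)$. Consider the Lipschitz function

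$$e(y)=\min\{g(x)+2\eta|y-x|:x\in K\cap\overline B(x_0,r)\}.$$

We have $e(x_0)=g(x_0)$, and every minimizer $x$ satisfies $|x-x_0|\le4|y-x_0|$.

Suppose that $|y-x_0|<r/4$ and that $p=\nabla e(y)$ exists. Then $p$ is a subgradient of $2\eta|\cdot|$ at $y-x$, and $p\in\nabla g(x)+N_K(x)$. The first fact gives $|p|\le2\eta$ and $\langle p,y-x\rangle\ge0$. The second gives $x=\pi(z_\rho+p)$, so $\langle p,x-x_0\rangle\ge0$. Thus $\langle\nabla e(y),y-x_0\rangle\ge0$ almost everywhere near $x_0$. It follows that $g\ge e\ge g(x_0)$ on $K$ near $x_0$. □

We now turn to the degree. In the next theorem the parameters are fixed at $(\mu_0,\lambda_0)$ and omitted.

**Theorem 2.3** *Assume* (H), *and let $x_0$ be an isolated solution.*

(a) *The integer $(-1)^{m(\rho)}\operatorname{ind}(F_\rho,x_0)$ is the same for all $\rho\in\mathcal A$.*

(b) *Suppose also that $K$ is Clarke regular and strictly regular near $x_0$. Then, for $\rho\in\mathcal A$ and all large $\beta$,*

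$$\operatorname{ind}(F_\rho,x_0)=(-1)^{m(\rho)}\operatorname{ind}(f+\beta\,\partial d_K,x_0).$$

*Moreover, the critical groups of $\frac12|\cdot-z_\rho|^2+\beta d_K$ at $x_0$ are $\mathbb Z$ in dimension $m(\rho)$ and zero otherwise.*

Under (H), the degree conditions of [12] therefore need to be checked at only one admissible step size. Part (b) expresses the common value without any resolvent, and justifies the name Morse index.

*Proof* (a) By Theorem 1.1(d), the index of $F_\rho$ equals the index at $z_\rho$ of the normal map

$$G_\rho(z)=\rho f(\pi_\rho(z))+z-\pi_\rho(z).$$

By (4), $G_\sigma\circ T_\sigma=\theta G_\rho$. By Theorem 1.1(c), the index of $T_\sigma-z_\sigma$ is $(-1)^{j(\rho,\sigma)}$. The assertion follows from Theorem 1.1(b) and (8).

(b) Take $U,V,\psi$ as in (6), with $V$ centered at $z_\rho$. Write $\pi=\pi_\rho$, $\phi=\phi_\rho$ and $g_z=\psi-\langle z,\cdot\rangle$. The groups $C_*:=C_*(g_z)$ do not depend on $z\in V$. We compute them first.

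Suppose that $P=D\pi(\bar z)$ exists at $\bar z\in V$, and let $\bar x=\pi(\bar z)$. Take $t>0$ such that $P$ has no eigenvalue in $[-t,0)$. For $\alpha\in[0,1]$ put $z^\alpha=\bar z+\alpha(z-\bar z)$ and

$$e(z)=\langle z-\bar z,\bar x\rangle-\phi(z)-\tfrac t2|z-\bar z|^2,\qquad\Theta_\alpha(x,z)=g_{z^\alpha}(x)+\phi(z^\alpha)+e(z).$$

Since $\nabla\phi=\pi$, the critical points of $\Theta_\alpha$ are given by $x=\pi(z^\alpha)$ and $\nabla e(z)=0$. The derivative of $\nabla e$ at $\bar z$ is $-(P+tI)$. It is invertible and has $n-n_-(P)$ negative eigenvalues. So $(\bar x,\bar z)$ is an isolated critical point, uniformly in $\alpha$.

Up to a constant, $\Theta_0$ equals $g_{\bar z}(x)+e(z)$. At the other end,

$$\Theta_1=\tilde g(x)-\frac t2\Big|z-\bar z+\frac{x-\bar x}t\Big|^2,\qquad\tilde g=g_{\bar z}+\frac{|\cdot-\bar x|^2}{2t}.$$

In particular, $\bar x$ is an isolated critical point of $\tilde g$. A second homotopy removes the term $(x-\bar x)/t$. Lemma 2.3(c) now gives

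$$C_{i+n_-(P)}\cong C_i(\tilde g,\bar x)\quad\text{for all integers } i.\tag{9}$$

Thus $C_i=0$ for $i<n_-(P)$.

Call $\bar z$ *proximal* if $\bar z-\bar x$ is a proximal normal to $K$ at $\bar x$. In that case, for small $t$, the point $\bar x$ is a strict local minimizer of $\tilde g$ on $K$. It is also one in $R^n$, because $\beta>|\bar z-\bar x|$ makes the penalty exact. By (9) and Lemma 2.3(b), $C_*$ is then $\mathbb Z$ in dimension $n_-(P)$ and zero otherwise.

Every ball $V'\subset V$ about $z_\rho$ contains a proximal point of differentiability. Indeed, proximal normals approximate regular ones [21, Exercise 6.18], so there is a proximal point $z\in V'$. For small $\tau>0$, the point $\tau z+(1-\tau)\pi(z)$ has $\pi(z)$ as its unique nearest point in $K$. Let $y$ be close to that point, and let $x'$ be a nearest point to $y$. Then $z'=x'+(y-x')/\tau$ is a proximal point of $V'$, and $y=\tau z'+(1-\tau)\pi(z')$. So a Lipschitz image of the proximal points of $V'$ has nonempty interior. They cannot form a null set, and Rademacher's theorem applies.

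Hence $C_*$ is $\mathbb Z$ in a single dimension. This dimension bounds $n_-(D\pi)$ on $V$ and is attained arbitrarily near $z_\rho$. It therefore equals $m(\rho)$.

For the degree, put $\Psi_z(y)=\partial\psi(\pi(z)+y)-z$. Its only zero is $y=0$, and its index $\varepsilon$ does not depend on $z\in V$. Let $\xi$ be continuous with values in $V$, and let $\bar x$ be an isolated zero of $F=I-\pi\circ\xi$. Then

$$\partial\psi(x)-\xi(x)=\Psi_{\xi(x)}(F(x)).$$

Deforming the subscript to the constant $\xi(\bar x)$ and using Theorem 1.1(a),(b), we get

$$\operatorname{ind}(\partial\psi-\xi,\bar x)=\varepsilon\operatorname{ind}(F,\bar x).\tag{10}$$

First take $\xi(x)=\bar z-(x-\bar x)/t$, where $\bar z$ is a proximal point of differentiability and $t$ is small. Then $\partial\psi-\xi=\partial\tilde g$. This has index $1$ by Theorem 1.1(e), with $\tilde g$ as Lyapunov function. Also $DF(\bar x)=I+P/t$. Hence $\varepsilon=(-1)^{m(\rho)}$.

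Now take $\xi=I-\rho f$. Then $F=F_\rho$ and $\partial\psi-\xi=\rho(f+\rho^{-1}\beta\,\partial d_K)$. Since $\beta$ is any large number, (10) is the required formula. □

The same method gives a rate with respect to $\lambda$. Let $\Lambda$ lie in a normed space. Recall that $K$ is *pseudo-Lipschitz* at $(\lambda_0,x_0)$ if there is $k>0$ such that $d_{K(\lambda')}(x)\le k\|\lambda-\lambda'\|$ for all $\lambda,\lambda'$ near $\lambda_0$ and all $x\in K(\lambda)$ near $x_0$.

**Theorem 2.4** *Let $K$ be pseudo-Lipschitz at $(\lambda_0,x_0)$. Suppose that the sets $K(\lambda)$ are Clarke regular and satisfy* (2) *on one neighborhood of $x_0$ with one constant $\kappa$. Then for each $\rho\in\mathcal A$ there is $c>0$ such that, near $(\lambda_0,z_\rho)$,*

$$|\pi_\rho(\lambda,z)-\pi_\rho(\lambda',z')|\le c\big(|z-z'|+\|\lambda-\lambda'\|^{1/2}\big).$$

*Proof* On a small ball $U=B(x_0,2r)$ we have $|d_{K(\lambda)}-d_{K(\lambda')}|\le k\|\lambda-\lambda'\|$ for $\lambda,\lambda'$ near $\lambda_0$. Choose $V=B(z_\rho,3\gamma)$ and shrink $\Lambda_0$ so that $\pi_\rho(\Lambda_0\times V)\subset B(x_0,r)$. Define $\psi_\lambda$ by (6), with a common $\beta$.

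Let $z\in B(z_\rho,2\gamma)$. If $p\in\partial\psi_\lambda(x)-z$ with $x\in U$ and $|p|\le\gamma$, then $x=\pi_\rho(\lambda,z+p)\in B(x_0,r)$. So Lemma 2.3(a) applies to the functions $\psi_\lambda-\langle z,\cdot\rangle$ for $\lambda$ near $\lambda_0$. Their critical groups are nonzero by Lemma 2.4. Hence

$$|\phi_\rho(\lambda,z)-\phi_\rho(\lambda',z)|\le\delta:=\beta k\|\lambda-\lambda'\|.$$

By Theorem 2.1, the gradient of this difference is $2L$-Lipschitz for some fixed $L$. For $z\in B(z_\rho,\gamma)$ and $0<t<\gamma$, Taylor's formula gives

$$|\pi_\rho(\lambda,z)-\pi_\rho(\lambda',z)|\le2\delta/t+Lt.$$

Take $t=\sqrt\delta$ and combine this with the Lipschitz estimate in $z$. □

We finish with three examples. In each of them $K$ does not depend on $\lambda$, $x_0=0$ and $f\equiv-e_n$. The first shows that the bound $n$ is attained and that the degree does change sign.

**Example 2.1** Let $0<a_1\le b_1<a_2\le b_2<\dots<a_{n-1}\le b_{n-1}$. Put $h_i(s)=s^2/(2a_i)$ for $s\ge0$ and $h_i(s)=s^2/(2b_i)$ for $s<0$. Let

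$$K=\{x:x_n\le h_1(x_1)+\dots+h_{n-1}(x_{n-1})\}.$$

Near $(0,e_n)$ the graph of $N_K$ is parametrized by $(x_1,\dots,x_{n-1},t)$, with $v=t(-h_1',\dots,-h_{n-1}',1)$. In these coordinates, the generalized Jacobian of $x+\rho v$ at the reference point consists of the matrices

$$\operatorname{diag}(1-\rho/r_1,\dots,1-\rho/r_{n-1},\rho),\qquad r_i\in[a_i,b_i].$$

If $\rho$ lies in none of the intervals $[a_i,b_i]$, it is admissible by Clarke's inverse function theorem [3], and $m(\rho)$ is the number of $i$ with $b_i<\rho$. If $a_i<\rho<b_i$, the Jacobian takes both signs arbitrarily near the reference point, so $\rho\notin\mathcal A$. The endpoints are excluded because $\mathcal A$ is open and $m$ is locally constant. Thus

$$\mathcal A=(0,\infty)\setminus\bigcup_{i=1}^{n-1}[a_i,b_i].$$

In the same coordinates the normal map is $\rho(v-e_n)$, which has index $(-1)^{n-1}$. Hence $\operatorname{ind}(F_\rho,0)=(-1)^{n-1-m(\rho)}$.

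**Example 2.2** Let $K=\{x\in R^2:x_2\le|x_1|^{3/2}\}$. Parametrize its boundary by the slope $s$, and write $v=t(-s,1)$. Then

$$x+\rho v=\Big(\tfrac49s|s|-\rho ts,\ \tfrac8{27}|s|^3+\rho t\Big).$$

This map is $C^1$, with derivative $\operatorname{diag}(-\rho,\rho)$ at $(s,t)=(0,1)$. So $\mathcal A=(0,\infty)$. The origin is not a local nearest point to any $z_\rho$, and hence $m\equiv1$.

By symmetry, each $z_\rho$ has at least two nearest points in $K$, and they tend to $0$ with $\rho$. So $K$ is not prox-regular at $0$, and the resolvent has no single-valued localization at $z=x_0$. Thus the localization hypothesis of Theorem 2.1 in [12] does not imply that of Theorem 2.2 in [12]. All four of our theorems apply to this set.

**Example 2.3** Let $E$ be the Cantor set and $c$ the Cantor function, extended by constants to $R$. Let $K$ be the union of $E\times R$ and the graph of $c$. Regular normals are horizontal on $E\times R$ and vertical elsewhere on $K$. If $N_K$ is replaced by the limiting normal cone, the localized resolvent near $(0,\rho)$ is therefore

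$$z\mapsto(z_1,c(z_1)).$$

It is continuous, but it is neither Lipschitz nor a gradient. So Theorem 2.1 does not extend to all closed sets with the limiting normal cone. For the regular normal cone used in this paper, we do not know whether (H) can be omitted.
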